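# What stochastic gradients reveal about the max function of a nonconvex-concave minimax problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for $\min_x\max_y\Psi(x,y)$ are judged through the max function, but their guarantees rest on assumptions about $\Psi$. The max function can be far better behaved than these assumptions suggest, and we determine how much this helps a stochastic method. In fixed primal dimension, for every class of smooth max functions and every task, the stochastic minimax oracle is equivalent up to logarithmic factors to noisy *evaluations* of the max function. In high dimension, minimizing a convex max function takes $\Theta(\epsilon^{-4})$ stochastic gradients, against $O(\epsilon^{-2})$ for a convex-concave objective. For a $\rho$-weakly convex max function and an $L$-smooth coupling, we improve the best known stationarity bound by the factor $\rho/L$ and show that no randomized method does better.

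## 1 Introduction

We study
$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^n}\ \{\Psi(x,y):=f(x)+\Phi(x,y)-h(y)\},\tag{1}$$
where $f$ and $h$ are convex and $\Phi$ is smooth and concave in $y$. Boţ and Böhm [1] analyze alternating gradient descent ascent (GDA) for (1) through the *max function* and its regularized version,
$$\varphi(x):=\max_y\{\Phi(x,y)-h(y)\},\qquad \psi:=f+\varphi .$$
Their Danskin theorem shows that $\nabla_x\Phi$ at a maximizer is a subgradient of $\varphi$, and that $\varphi$ inherits the weak convexity of $\Phi$. Their toy example shows that $\varphi$ can have much more structure than it inherits. The coupling $-\frac14x^2+xy-\frac12y^2$ is strictly concave in $x$, yet its max function is $\frac14x^2$. This suggests the question:

> **What is a property of the max function worth to a stochastic method if the coupling does not share it?**

Danskin's theorem leads one to expect the rates of stochastic first-order minimization. In fixed dimension one obtains the rates of stochastic derivative-free minimization instead.

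**Optimality.** A point $x\in\operatorname{dom}f$ is *$\epsilon$-optimal* if $\psi(x)-\inf\psi\le\epsilon$. It is *$\epsilon$-stationary* if $\|\nabla\psi_{1/(2L)}(x)\|\le\epsilon$, where $\psi_\lambda$ is the Moreau envelope and $L$ is the smoothness constant of $\Phi$.

**Contributions.** Theorem 3.1 converts minimax methods into methods that see only noisy values of $\varphi$, and back. It applies to any class of smooth max functions, so it transfers upper and lower bounds alike. Theorems 4.1 and 4.2 give the dimension-free complexity for convex and weakly convex max functions, up to universal constants.

| Structure | Goal | Oracle calls | Source |
|---|---|---|---|
| convex-concave coupling | optimal | $O(\sigma^2(R+D)^2\epsilon^{-2})$ | [8] |
| convex max function | optimal | $\Theta(L^2R^4\sigma^2D^2\epsilon^{-4})$ | Theorem 4.1 |
| strongly convex $C^\beta$ max function, $d$ fixed | optimal | $\tilde\Theta(\epsilon^{-\beta/(\beta-1)})$ | Corollary 3.5 |
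| none | stationary | $O(\epsilon^{-8})$ | [1, 2] |
| none | stationary | $O(L^3\sigma^2D^2\Delta\epsilon^{-6})$ | [4] |
| $\rho$-weakly convex max function | stationary | $\Theta(\rho L^2\sigma^2D^2\Delta\epsilon^{-6})$ | Theorem 4.2 |

*Table 1. Leading terms as $\epsilon\to0$. Here $\sigma^2$ is the variance, $D$ the dual diameter, $R$ the initial distance and $\Delta$ the initial gap (a primal-dual gap in [4]). The tilde hides logarithms.*

**Roadmap.** Section 2 fixes the model and two tools. Section 3 treats arbitrary smooth max functions in fixed dimension. Section 4 treats convex and weakly convex ones in high dimension.

### 1.1 Related literature

**Nonconvex-concave problems.** Inner loop methods reach the stochastic rate $\epsilon^{-6}$ [3, 4]. Wu, Gu and Yang [5] prove it optimal among zero-respecting methods, and the case $\rho=L$ of Theorem 4.2 extends this to all randomized methods. For exact gradients see [6]. These bounds use no structure of the max function beyond what it inherits. A Polyak–Łojasiewicz condition on the max function is used in [7], under strong concavity.

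**Multilevel estimators.** Our upper bounds use randomized telescoping sums [9]. Asi et al. [10] applied them to Moreau envelopes inside an accelerated method. Paing and Jacot [11] show that, when accuracy is expensive enough, convex minimization costs about as much as one accurate gradient. Theorem 4.1(i) applies these ideas to (1).

**Lower bounds.** Section 4 uses the chains of [13], the Bernoulli noise and tail cutoffs of [14], the flat zones of [15], and the insertion of dual variables between primal ones from [16, 5]. The geometry of our convex instance adapts an idea from approximately convex optimization [17]. We know of no earlier form of Theorem 3.1.

## 2 Preliminaries

### 2.1 Assumptions and the stochastic setting

**Assumption 1.** The functions $f,h$ are proper, convex and l.s.c., with closed domains $X,Y$ and $\operatorname{diam}Y\le D$. On $X\times Y$, the coupling $\Phi$ is concave in $y$ and $L$-smooth, meaning that its gradient is $L$-Lipschitz.

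**Assumption 2.** A call at $(x,y)\in X\times Y$ draws a fresh $\xi$ and returns $\Phi(x,y;\xi)$ and $\nabla\Phi(x,y;\xi)$. Both are unbiased, with variances at most $\sigma^2D^2$ and $\sigma^2$ respectively, where $\sigma>0$.

A *method* knows $f$, $h$ and the constants. It may be randomized, and only its calls are counted. The *complexity* of a task is the number of calls needed to succeed with probability $2/3$ on every admissible instance. The dual dimension is unrestricted.

If $\psi$ is $\rho$-weakly convex and $\lambda\rho\le\frac12$, then $\operatorname{prox}_{\lambda\psi}$ is $2$-Lipschitz and
$$\nabla\psi_\lambda(x)=\lambda^{-1}(x-\operatorname{prox}_{\lambda\psi}(x))\in\partial\psi(\operatorname{prox}_{\lambda\psi}(x)).$$
Under Assumption 1 one can always take $\rho=L$.

### 2.2 An inner solver

The following is the stochastic mirror-prox estimate of [8], in the form we need.

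**Lemma 2.1.** *Let $L=1$, $x\in\mathbb R^d$, $p=\operatorname{prox}_{\psi/2}(x)$ and $\mathcal L(u,y)=\Psi(u,y)+\|u-x\|^2$. Given $u_0\in X$ with $\mathbb E\|u_0-p\|^2+D^2\le\Lambda^2$, one can compute from $2T$ gradients a pair $(\bar u,\bar y)$ with*
$$\mathbb E\big[\max_y\mathcal L(\bar u,y)-\mathcal L(p,\bar y)\big]=O\big(\Lambda^2/T+\sigma\Lambda/\sqrt T\big).$$

*Proof.* Put $q(u,y)=f(u)+h(y)$ and $G(u,y)=(\nabla_x\Phi(u,y)+2(u-x),-\nabla_y\Phi(u,y))$. The map $G$ is $3$-Lipschitz, and we write $\hat G$ for its estimator. Starting at $z_0=(u_0,y_0)\in X\times Y$, iterate
$$\zeta_t=\operatorname{prox}_{\gamma q}(z_t-\gamma\hat G(z_t)),\qquad z_{t+1}=\operatorname{prox}_{\gamma q}(z_t-\gamma\hat G(\zeta_t)).$$
The two optimality conditions and Young's inequality give, for $z\in X\times Y$,
$$2\gamma\big[\langle\hat G(\zeta_t),\zeta_t-z\rangle+q(\zeta_t)-q(z)\big]\le\|z_t-z\|^2-\|z_{t+1}-z\|^2+\gamma^2\|\hat G(\zeta_t)-\hat G(z_t)\|^2-\|\zeta_t-z_t\|^2 .$$
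For $\gamma\le1/6$, the last two terms sum to at most $3\gamma^2(\|e_t\|^2+\|e_t'\|^2)$, where $e_t,e_t'$ are the errors at $\zeta_t,z_t$.

Take $z=(p,y)$ and sum over $t$. Since $\mathcal L$ is convex-concave, the average $(\bar u,\bar y)$ of the $\zeta_t$ has expected gap at most
$$\frac{\Lambda^2}{2\gamma T}+3\gamma\sigma^2+\frac{\sigma D}{\sqrt T}.$$
Here we used that $\langle e_t,\zeta_t-(p,y_0)\rangle$ has mean zero, and that replacing $y_0$ by $y$ costs at most $D\|\sum_te_t\|$. Choose $\gamma=\min\{1/6,\Lambda/(\sigma\sqrt T)\}$. ∎

### 2.3 Locks

In every hard instance below, $h$ is the indicator of
$$Y=\Big\{bv:\ v\in[0,1]^{I\times m},\ \sum_{i,k}v_{ik}\le A\Big\},\qquad b=\frac{D}{2\sqrt A},$$
so that $\operatorname{diam}Y\le D$. We call the elements of the finite set $I$ *locks*. Each lock has an independent uniform *key* $k_i\in\{1,\dots,m\}$, and the coupling depends on $y$ only through $w_i:=v_{i,k_i}$. If $y\in Y$ is chosen independently of $k_i$, Markov's inequality gives
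$$\mathbb P(w_i\ge\theta)\le\frac{A}{m\theta}.\tag{2}$$
We choose $m$ last, so this probability is as small as we like.

### 2.4 Notation

Let $S$ equal $0$ on $(-\infty,0]$, $10t^3-15t^4+6t^5$ on $[0,1]$, and $1$ on $[1,\infty)$. It is $C^2$, with
$$0\le S'\le2,\qquad |S''|\le6,\qquad (S')^2\le12S,\qquad S(t)+S(1-t)=1.$$
The function $\tau_\theta(t):=t\,S(|t|/\theta-1)$ vanishes on $[-\theta,\theta]$ and satisfies
$$|\tau_\theta(t)|\le|t|,\qquad|t-\tau_\theta(t)|\le2\theta,\qquad0\le\tau_\theta'\le5,\qquad|\tau_\theta''|\le16/\theta .$$
Finally, $\omega(t)$ equals $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-\frac12$ for $t\ge1$.

## 3 Arbitrary smooth max functions in fixed dimension

In this section $f$ is the indicator of $X=[0,1]^d$, and $\mathcal F$ is any set of $1$-smooth functions on $X$. A *task* assigns to each $\varphi\in\mathcal F$ a measurable set of acceptable outputs. We compare two models.

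- In the *minimax model*, an instance is any problem satisfying Assumptions 1 and 2 whose max function lies in $\mathcal F$.
- In the *value model*, an instance is a function $\varphi\in\mathcal F$ with any oracle that returns, at $x\in X$, a fresh unbiased estimate of $\varphi(x)$ of variance at most $1$.

Constants $C,C_1,C_2$ depend only on $d$. Those in $O(\cdot)$ may also depend on $L,D,\sigma,\alpha$, but not on $\mathcal F$ or the task.

**Theorem 3.1.** *There is $L_0=L_0(d)$ such that the following holds for all $L\ge L_0$, $D,\sigma>0$ and $\alpha\in(0,1)$. Suppose that, in one of the two models, a method solves a task on every instance with $T\ge2$ calls and probability at least $q$. Then, in the other model, a method solves it on every instance with*
$$O\big(T\log^{d+5}T\big)$$
*calls and probability at least $q-\alpha$.*

### 3.1 Simulating the value oracle

**Lemma 3.2.** *The minimax oracle yields an admissible value oracle for $\varphi$. With probability at least $1-\alpha$, any $T$ calls to it use $O(T\log^3T)$ minimax calls. The gradient in $x$ is never used.*

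*Proof.* Rescale and apply Lemma 2.1 with $f$ replaced by the indicator of $\{x\}$. Then average samples of $\Phi(x,\bar y;\xi)-h(\bar y)$. With $O(a^{-2})$ calls this estimates $\varphi(x)$ with mean absolute error at most $a\le1$.

The median of five copies errs by more than $t$ with probability at most $10(a/t)^3$. Hence $O(4^j)$ calls give an estimate $V_j$ with $\mathbb E(V_j-\varphi(x))^2\le4^{-j}$.

Take independent Bernoulli variables $\beta_j$ with means $\pi_j=j^24^{-j}$ and return
$$V=V_9+\sum_{j\ge10}\frac{\beta_j}{\pi_j}(V_j-V_{j-1}),$$
computing only the terms that are needed. The sum is almost surely finite, and
$$V-\varphi(x)=\sum_{j\ge10}(\beta_j/\pi_j-1)(V_j-V_{j-1}).$$
The summands are centered and orthogonal, with second moments at most $9/j^2$. So $V$ is unbiased with variance at most $1$.

With probability at least $1-\alpha/2$, no level above some $J=O(\log T)$ occurs in $T$ calls. The levels up to $J$ cost $O(J^3)$ per call in expectation. Markov's inequality finishes the proof. ∎

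### 3.2 Simulating the minimax oracle

For the converse we build a coupling whose max function is exactly $\varphi$, although we know only noisy values of $\varphi$. The coupling contains a sequence of increasingly accurate approximations of $\varphi$. Each is hidden behind locks that open rarely enough for us to afford the evaluations it requires.

For $1/r\in\mathbb N$ and nodes $p\in r\mathbb Z^d\cap X$, let
$$B_{r,p}(x)=\prod_{l=1}^d S(1-|x_l-p_l|/r).$$
These functions form a $C^2$ partition of unity on $X$, and at most $2^d$ of them are nonzero at any point.

**Lemma 3.3.** *Suppose $\varphi$ is known at the nodes up to error $r^2$. Let $\ell_p$ be the affine interpolant of these data at $p$ and at one neighbor in each coordinate direction. Then $g=\sum_pB_{r,p}\ell_p$ is $C$-smooth, with $|g-\varphi|\le Cr^2$ and $\|\nabla g-\nabla\varphi\|\le Cr$.*

*Proof.* On the support of $B_{r,p}$, Taylor's formula gives $|\ell_p-\varphi|\le Cr^2$ and $\|\nabla\ell_p-\nabla\varphi\|\le Cr$. The first two derivatives of $B_{r,p}$ are bounded by $C/r$ and $C/r^2$. Now differentiate $g-\varphi=\sum_pB_{r,p}(\ell_p-\varphi)$ twice, almost everywhere. ∎

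Fix an integer $J\ge1$. In Section 2.3 take $A=2^dJ$, and set
$$s_j=\frac{2^{-j}}{\lceil1/b\rceil},\qquad r_j=\frac{s_j}{J}\qquad(0\le j\le J).$$
For $j<J$ let $g_j$ be given by Lemma 3.3 with mesh $r_j$, and let $g_J=\varphi$. Introduce a lock $(j,p)$ for every $1\le j\le J$ and every node $p$ of mesh $s_j$. Define
$$W_j(x,y)=\sum_pB_{s_j,p}(x)\,w_{j,p}\in[0,1]$$
and $\Phi(x,y)=H(x,W(x,y))$, where
$$H(x,W)=g_0(x)+\sum_{j=1}^J(g_j-g_{j-1})(x)\prod_{l\le j}S(W_l)-C_1\sum_{j=1}^Jr_j^2(1-W_j)^2.\tag{3}$$

Let $\Phi^{(j)}$ arise from $\Phi$ by replacing $w_{l,p}$ with $\tau_\theta(w_{l,p})$ for all $l>j$, so that $\Phi^{(J)}=\Phi$. For $\xi$ uniform on $[0,1]$, put
$$\Phi(\cdot\,;\xi)=\Phi^{(0)}+\sum_{j=1}^J\frac{\mathbf 1\{\xi\le\pi_j\}}{\pi_j}\big(\Phi^{(j)}-\Phi^{(j-1)}\big),\qquad\pi_j=\min\Big\{1,\Big(\frac{C_2Jr_j^2}{b\sigma}\Big)^2\Big\}.\tag{4}$$

**Lemma 3.4.** *For suitable $C_1,C_2$ and small $\theta>0$, this instance satisfies Assumptions 1 and 2 with a smoothness constant $L_0(d)$, and its max function is $\varphi$. The choice of $\theta$ is independent of $\varphi$, the node data, the keys and $m$.*

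*Proof.* **Concavity.** The variable $W_l$ occurs only in terms with $j\ge l$, and $|g_j-g_{j-1}|\le Cr_j^2$. The $(k,l)$ entry of the $W$-Hessian of the first sum in (3) is therefore bounded by
$$Cr_{\max(k,l)}^2=Cr_kr_l2^{-|k-l|}.$$
So this Hessian is at most $3C\operatorname{diag}(r_l^2)$, and $H(x,\cdot)$ is concave for large $C_1$. Since $W$ is linear in $y$, $\Phi(x,\cdot)$ is concave.

**Max function.** The gradient of $H(x,\cdot)$ vanishes at $W=(1,\dots,1)$, where $H=\varphi(x)$. This point is attained by setting $w_{j,p}=1$ for the at most $A$ locks with $B_{s_j,p}(x)\ne0$, and all other coordinates to zero.

**Smoothness.** The products in (3) lie in $[0,1]$ and are nonincreasing in $j$. For fixed $W$, the function $H$ is therefore a constant plus a convex combination of $g_0,\dots,g_J$, and is $C$-smooth in $x$. Lemma 3.3 also gives
$$|\partial_{W_l}H|\le Cr_l^2,\qquad\|\nabla_x\partial_{W_l}H\|\le Cr_l,\qquad|\partial_{W_k}\partial_{W_l}H|\le Cr_kr_l.\tag{5}$$
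Since $1/b\le1/s_l$, the first two derivatives of $W_l$ in $(x,y)$ are bounded by $C/s_l$ and $C/s_l^2$. Since $\sum_{l=1}^J r_l/s_l=1$, the chain rule bounds the Hessian of $\Phi$ almost everywhere by a constant $L_0(d)$.

**Noise.** The estimator (4) is unbiased by telescoping. Let $E_j=\Phi^{(j)}-\Phi^{(j-1)}$. Passing from one of these two functions to the other changes only $W_j$, by at most $2\theta$, and changes $\nabla_xW_j$ by at most $C\theta/s_j$.

By (5) and $|\tau_\theta'|\le5$, the value of $E_j$ and its gradient outside the dual coordinates of level $j$ tend uniformly to zero with $\theta$. Its gradient in those coordinates is at most $Cr_j^2/b$. For small $\theta$ we thus have $\|\nabla E_j\|\le C_2r_j^2/b$ and $|E_j|\le DC_2r_j^2/b$.

Each summand in (4) now has standard deviation at most $\sigma/J$ in gradient and $\sigma D/J$ in value. Summing over $j$ proves Assumption 2. ∎

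*Proof of Theorem 3.1.* Lemma 3.2 gives one direction. For the other, let a minimax method with $T$ calls be given. We have $\pi_j=O(J^3r_j^4)$ and $r_j\le2^{-j}/J$, so we can choose $J=O(\log T)$ with $T\pi_J\le\alpha/4$.

**The instance.** Imagine that the node data for every level $j<J$ have been computed in advance, each as a median of means of $O(Jr_j^{-4})$ value calls. There are $2^{O(J)}$ nodes. With suitable constants, all data have the accuracy required by Lemma 3.3 with probability at least $1-\alpha/4$. On this event Lemma 3.4 applies, and the method succeeds with probability at least $q$. We draw the keys and the variables $\xi$ ourselves, and show that few node data are ever needed.

**An auxiliary run.** Declare the lock $(j,p)$ *open* as soon as some call has $B_{s_j,p}(x)\ne0$ and $\xi\le\pi_j$. In the auxiliary run, answer each call by (4), with $w_{j,p}$ replaced by the constant $0$ for every lock that is still closed after this call.

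The answer equals the true one whenever $w_{j,p}<\theta$ for all closed locks. To see this, consider a closed lock $(j,p)$. If $B_{s_j,p}(x)=0$, then also $\nabla B_{s_j,p}(x)=0$, and the lock affects neither value nor gradient. Otherwise $\xi>\pi_j\ge\pi_{j+1}\ge\cdots$. The lock then enters (4) only through $\tau_\theta(w_{j,p})$, which vanishes near the query.

In the auxiliary run, the keys of closed locks remain uniform given the past. By (2) and a union bound, for large $m$ the two runs coincide with probability at least $1-\alpha/4$.

**The cost.** We carry out the auxiliary run. Computing $g_0$ takes a number of value calls polynomial in $J$, which is $O(T)$.

The term $g_j-g_{j-1}$ affects an answer at $x$ only if some open lock $(j,p)$ has $B_{s_j,p}(x)\ne0$, because $S(0)=S'(0)=0$. When a lock $(j,p)$ with $j<J$ opens, we therefore compute the $O(J^d)$ node data that determine $g_j$ and $g_{j-1}$ on the support of $B_{s_j,p}$. The expected number of value calls per minimax call is
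$$\sum_{j<J}2^d\pi_j\cdot O(J^d)\cdot O(Jr_j^{-4})=O(J^{d+5}).$$
We give up if a lock of level $J$ opens, or if the total cost exceeds $4/\alpha$ times the bound on its expectation. Each event has probability at most $\alpha/4$. The four losses add up to $\alpha$. ∎

### 3.3 Strongly convex max functions

As an application, consider the feature that stands out in the toy example of [1]. For an integer $\beta\ge2$, let $\mathcal F_\beta$ consist of the $1$-smooth, $\frac14$-strongly convex $C^\beta$ functions on $X$ whose partial derivatives of orders $1,\dots,\beta$ are bounded by $1$.

**Corollary 3.5.** *For fixed $d$, $\beta$ and $L\ge L_0(d)$, finding an $\epsilon$-optimal point of (1) with $\varphi\in\mathcal F_\beta$ has complexity $\tilde\Theta(\epsilon^{-\beta/(\beta-1)})$.*

*Proof.* By Theorem 3.1 it suffices to treat the value model. There this is the rate of Polyak and Tsybakov [18], and we recall the argument.

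One-sided differences with $\beta$ nodes and spacing $t$ estimate $\nabla\varphi$ with bias $O(t^{\beta-1})$ and second moment $O(t^{-2})$. Run projected stochastic gradient descent with steps of order $1/k$ and averaging weights proportional to $k$, absorbing the bias into half of the strong convexity. The expected error is $O(t^{2\beta-2}+1/(t^2T))$. Take $t\asymp T^{-1/(2\beta)}$.

For the lower bound, let $o$ be the center of $X$, and let $\chi$ be smooth and compactly supported with $\chi(x)=x_1$ near $0$. For small $c$ and $t\le 1$, the functions
$$\tfrac14\|x-o\|^2\pm ct^\beta\chi((x-o)/t)$$
lie in $\mathcal F_\beta$, and their minimizers are $4ct^{\beta-1}$ apart. Their $\epsilon$-optimal sets are disjoint for a suitable $t\asymp\epsilon^{1/(2\beta-2)}$. Under Gaussian noise the two transcripts have Kullback–Leibler divergence $O(Tt^{2\beta})$. Success probability $0.6$ on both therefore requires $T=\Omega(t^{-2\beta})$. ∎

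For $\beta\ge3$ this is faster than the general convex-concave rate $\epsilon^{-2}$, although the coupling need be neither convex in $x$ nor strongly concave in $y$.

## 4 Convex and weakly convex max functions in high dimension

We return to general $f$ and a given $x_0\in X$. All constants in this section are universal.

**Theorem 4.1.** *Consider problems satisfying Assumptions 1 and 2 for which $\psi$ is convex and has a minimizer within distance $R$ of $x_0$. For a small constant $c$, let*
$$\epsilon\le cL\min\{R^2,\ D^2,\ D^4/R^2,\ \sigma^2/L^2\},\qquad T_*:=\frac{L^2R^4\sigma^2D^2}{\epsilon^4}.$$

*(i) In every dimension, an expected number $O(T_*)$ of gradients suffices to find $x$ with $\mathbb E\psi(x)-\min\psi\le\epsilon$.*

*(ii) For $d\ge C\log T_*$, the complexity of finding an $\epsilon$-optimal point is*
$$\Omega\Big(\min\Big\{T_*,\ \frac{d^2\sigma^2D^2}{\epsilon^2\log^2T_*}\Big\}\Big).$$

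*In particular, the complexity is $\Theta(T_*)$ once $d\ge(LR^2/\epsilon)\log T_*$.*

**Theorem 4.2.** *Let $0<\rho\le L$ and $\Delta>0$. Consider problems of arbitrary dimension satisfying Assumptions 1 and 2 for which $\psi$ is $\rho$-weakly convex and $\psi(x_0)-\inf\psi\le\Delta$. For $\epsilon$ small enough in terms of $\rho,L,D,\sigma,\Delta$, the complexity of finding an $\epsilon$-stationary point is*
$$\Theta\Big(\frac{\rho L^2\sigma^2D^2\Delta}{\epsilon^6}\Big).$$

### 4.1 Upper bounds

*Proof of Theorem 4.1(i).* Rescale so that $L=1$. Let $\mathcal B$ be the ball of radius $R$ around $x_0$, and let $x^*\in\mathcal B$ minimize $\psi$. The envelope $F=\psi_{1/2}$ is convex and $2$-smooth, with minimum $F^*=F(x^*)=\psi(x^*)$. Its gradient is $2(x-p)$, where $p=\operatorname{prox}_{\psi/2}(x)$.

**Approximate proximal points.** Let $x\in\mathcal B$ and $r\le\min\{D,\sigma,D^2/R\}$. We claim that $O(\sigma^2D^2/r^4)$ gradients give a point $u$ with
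$$\mathbb E\|u-p\|^2\le\mathbb E\big[\psi(u)+\|u-x\|^2-F(x)\big]\le r^2.\tag{6}$$
The first inequality is strong convexity, and the middle term is at most the gap in Lemma 2.1. Since $\|x_0-p\|\le3R$, a first run from $x_0$ reaches accuracy $D^2$ at cost
$$O\big((1+R^2/D^2)(1+\sigma^2/D^2)\big).$$
A second run from its output reaches accuracy $r^2$ at cost $O(D^2/r^2+\sigma^2D^2/r^4)$. Both costs are $O(\sigma^2D^2/r^4)$.

**Reducing the bias.** Let $N=4^J$ be the least power of four with $37R^2/N^2\le\epsilon$. Put
$$r_j=2^{-j}RN^{-3/2},\qquad\pi_j=\min\{1,2^{J-3j}\}.$$
As $r_0\le\sqrt\epsilon$, we can obtain $u_j$ satisfying (6) with $r=r_j$. With independent Bernoulli variables $\beta_j$ of means $\pi_j$, set
$$\tilde p(x)=u_0+\sum_{j=1}^J\frac{\beta_j}{\pi_j}(u_j-u_{j-1}).$$
Conditioning on the $u_j$ gives
$$\|\mathbb E\tilde p-p\|\le r_J=\frac R{N^2},\qquad\mathbb E\|\tilde p-p\|^2\le r_J^2+9\sum_{j=1}^J2^{3j-J}r_j^2\le\frac{19R^2}{N^3}.\tag{7}$$
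If only the needed $u_j$ are computed, the expected cost is
$$O\Big(\sigma^2D^2r_0^{-4}\sum_{j=0}^J2^{J+j}\Big)=O(\sigma^2D^2N^7/R^4).$$

**The outer method.** We use accelerated stochastic approximation [12]. With $A_k=k(k+1)/2$ and $z_0=x_0$, set for $k=1,\dots,N$
$$q_k=\frac{A_{k-1}x_{k-1}+kz_{k-1}}{A_k},\qquad z_k=\operatorname{proj}_{\mathcal B}\Big(z_{k-1}-\frac k8G_k\Big),\qquad x_k=\frac{A_{k-1}x_{k-1}+kz_k}{A_k},$$
where $G_k=2(q_k-\tilde p(q_k))=\nabla F(q_k)+e_k$. Write $\Delta_k=A_k(F(x_k)-F^*)$. Smoothness, convexity and $k^2/A_k\le2$ give
$$\Delta_k-\Delta_{k-1}\le k\langle\nabla F(q_k),z_k-x^*\rangle+2\|z_k-z_{k-1}\|^2.$$
By the projection inequality and Young's inequality, the right side is at most
$$4\|z_{k-1}-x^*\|^2-4\|z_k-x^*\|^2-k\langle e_k,z_{k-1}-x^*\rangle+\tfrac{k^2}8\|e_k\|^2.$$
Summing and using (7) gives $\mathbb E\Delta_N\le18R^2$, so $\mathbb EF(x_N)-F^*\le36R^2/N^2$.

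A last use of (6), at $x_N$ with $r=r_0$, yields $u$ with $\mathbb E\psi(u)-F^*\le\epsilon$. The expected total cost is $O(\sigma^2D^2N^8/R^4)=O(T_*)$. ∎

*Proof of the upper bound in Theorem 4.2.* Put $R=\epsilon/(10\rho)$ and $K=\lceil40\Delta/(\rho R^2)\rceil$. Given $x_k$, the function $\psi+\rho\|\cdot-x_k\|^2$ is $\rho$-strongly convex. Denote its minimizer by $\hat x_k$.

Obtain $x_{k+1}$ by minimizing this function over the ball of radius $R$ around $x_k$, to expected accuracy $\rho R^2/40$. For this we add the quadratic to $\Phi$ and the indicator of the ball to $f$. For small $\epsilon$, Theorem 4.1(i) does so at expected cost $O(L^2\sigma^2D^2/\epsilon^4)$.

If $\|\hat x_k-x_k\|>R$, the constrained minimizer lies on the boundary of the ball, and its value is at most $\psi(x_k)-\rho R^2/2$. In any case its value is at most $\psi(x_k)$. Telescoping gives
$$\frac{\rho R^2}2\sum_{k<K}\mathbb P(\|\hat x_k-x_k\|>R)\le\Delta+\frac{K\rho R^2}{40}.$$
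A uniformly chosen $k<K$ therefore has $\|\hat x_k-x_k\|\le R$ with probability at least $9/10$.

Solve the $k$th subproblem again, so that with probability $9/10$ the result $x$ is within $\epsilon/(10L)$ of its solution. For fixed problem constants this costs a multiple of $\epsilon^{-4}$, which is of lower order.

Suppose both events occur, and let $\lambda=1/(2L)$. Then $v=2\rho(x_k-\hat x_k)$ lies in $\partial\psi(\hat x_k)$ and $\lambda\|v\|\le\epsilon/(10L)$. Since $\hat x_k=\operatorname{prox}_{\lambda\psi}(\hat x_k+\lambda v)$,
$$\|x-\operatorname{prox}_{\lambda\psi}(x)\|\le\|x-\hat x_k\|+2\|x-\hat x_k-\lambda v\|\le\lambda\epsilon.$$
So $x$ is $\epsilon$-stationary. Stopping at ten times the bound on the expected cost leaves success probability at least $7/10$. ∎

### 4.2 Lower bounds

Both hard instances are affine in $y$ on a simplex, like the fair learning problem in [1]. They use the locks of Section 2.3 with $A=1$.

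**Lemma 4.3.** *Let $\varphi,c_1,\dots,c_K$ be $(L/8)$-smooth on $X$, with $0\le c_i\le\delta$ and $\|\nabla c_i\|\le LD/8$. Suppose that at each point at most one pair $(c_i,\nabla c_i)$ is nonzero. Let $\xi$ be Bernoulli with mean $\pi=\min\{1,65\delta^2/(\sigma D)^2\}$. For small $\theta$,*
$$\Phi(x,y;\xi)=\varphi(x)-\sum_ic_i(x)\big(1-\tau_\theta(w_i)\big)+\frac\xi\pi\sum_ic_i(x)\big(w_i-\tau_\theta(w_i)\big)$$
*satisfies Assumptions 1 and 2 and has max function $\varphi$.*

*Proof.* The mean is $\Phi=\varphi-\sum_ic_i(1-w_i)$. It is affine in $y$ and at most $\varphi$, with equality if $w_i=1$ for the active index. Comparing gradients at two points involves at most two indices, so the smoothness constant is at most $(\frac38+\frac14+\frac{\sqrt2}4)L\le L$.

The last sum in the display has $y$-gradient of norm at most $8\delta/D$. Its value and $x$-gradient tend uniformly to zero with $\theta$. Since $\operatorname{Var}(\xi/\pi)=1/\pi-1$, the variance bounds follow. ∎

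*Proof of Theorem 4.1(ii).* Let $f$ be the indicator of the ball of radius $R$ around $x_0=0$. For a large constant $C_1$, put
$$\eta^2=C_1\max\Big\{\frac\epsilon{LR^2},\frac{\log T_*}d\Big\},\qquad r=5\eta^2.$$
By the choice of $c$ and $C$ we may assume $\eta\le1/5$.

**The instance.** Draw a uniform unit vector $u$. For $\|z\|\le1$ write $t=\langle u,z\rangle$ and $z_\perp=z-tu$, and let
$$\nu(z)=\max\{\langle v,z\rangle:\ \|v\|\le1,\ \langle v,u\rangle\le\eta\}.$$
This convex $1$-Lipschitz function equals $\|z\|$ if $t\le\eta\|z\|$, and equals $\eta t+\sqrt{1-\eta^2}\,\|z_\perp\|$ otherwise. Define
$$P(s,z)=-s+\omega(\nu(z)/\eta+s-3),\qquad\varphi_0(z)=P(t,z),\qquad\tilde\varphi_0(z)=P(\tau_r(t),z).$$
Then $\varphi_0$ is convex and $\varphi_0(u)=-1$. Since $|\partial_sP|\le1$, we have $|\varphi_0-\tilde\varphi_0|\le2r$.

The $\omega$-term vanishes unless $\nu(z)\ge2\eta$. In that region $\|z\|\ge2\eta$ in the first formula for $\nu$, and $\|z_\perp\|\ge\eta$ in the second. So $\nu$ is $C^1$ there, with Hessian at most $1/\eta$ almost everywhere. Hence $\varphi_0$ and $\tilde\varphi_0$ are $O(1/\eta)$-Lipschitz and $O(1/\eta^2)$-smooth.

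For large $C_1$, and using $\epsilon\le LD^2$, Lemma 4.3 therefore applies with $K=1$ and
$$\varphi(x)=2\epsilon\,\varphi_0(x/R),\qquad c_1(x)=2\epsilon\,(\varphi_0-\tilde\varphi_0+2r)(x/R),\qquad\delta=40\epsilon\eta^2.$$

**What the method sees.** Call $z$ *typical* if $z=0$ or $|t|<\eta\|z\|$. Near a typical point,
$$\tilde\varphi_0(z)=\omega(\|z\|/\eta-3).\tag{8}$$
Indeed, both sides vanish near $0$. At other typical points with $\|z\|\le5\eta$ we have $\tau_r(t)=0$. If $\|z\|>5\eta$, the argument of $\omega$ exceeds $5(1-\eta^2)-3>1$, and the two occurrences of $\tau_r(t)$ cancel.

Consequently, at a typical query with $\xi=0$ and $w_1<\theta$, the oracle returns the value and gradient of a fixed function that depends on neither $u$ nor the key.

Run a method with $T\le1/(10\pi)$ calls on this fixed function, and note that $T\le T_*$. Its queries and output are independent of $u$ and the key. By concentration on the sphere, one of them is atypical with probability at most $2(T+1)e^{-d\eta^2/2}\le1/10$. Some $\xi$ equals $1$ with probability at most $1/10$. By (2), for large $m$ some query has $w_1\ge\theta$ with probability at most $1/10$.

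Outside these events the true run is the same and has a typical output. There $\varphi_0\ge-2r\ge-2/5$ by (8), so the error is at least $\frac65\epsilon$. The method thus fails with probability at least $7/10$. Finally, $1/\pi=\Omega(\sigma^2D^2/(\epsilon^2\eta^4))$, which is the claimed bound. ∎

*Proof of the lower bound in Theorem 4.2.* **The instance.** Let $\vartheta=\rho/(4L)$. For $z\in\mathbb R^K$, with $z_0:=1$, define
$$\varphi_0(z)=\sum_{i=1}^K\Big[5\omega(-z_i-1)-S(2z_{i-1}-1)\big(4+z_i-\tau_2(z_i)\big)\Big],$$
$$c_i^0(z)=S(2z_{i-1}-1)\,\big(2\vartheta-z_i+\tau_\vartheta(z_i)\big)\,S\Big(1-\sum_{j\ge i}S(4z_j-1)\Big).$$
Then $\varphi_0(0)-\inf\varphi_0\le8K$ and $0\le c_i^0\le4\vartheta$. The function $c_i^0$ and its derivatives vanish unless $z_{i-1}>\frac12$ and $z_j<\frac12$ for all $j\ge i$. This holds for at most one $i$.

The Hessian of $\varphi_0$ is tridiagonal with bounded entries. The inner sum in $c_i^0$ has bounded Hessian, and by $(S')^2\le12S$ it has bounded gradient wherever it is below $1$. So there is a universal $C_0\ge1$ such that $\varphi_0$ is $C_0$-smooth and each $c_i^0$ is $C_0$-Lipschitz and $(C_0/\vartheta)$-smooth.

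Put
$$s=128C_0\epsilon/\rho,\qquad a=4\epsilon s,\qquad K=\lfloor\Delta/(8a)\rfloor.$$
Draw uniform orthonormal vectors $u_1,\dots,u_K\in\mathbb R^d$, and set $z_i=\langle u_i,x\rangle/s$, $\varphi(x)=a\varphi_0(z)$ and $c_i(x)=ac_i^0(z)$. Let $f$ be the indicator of a ball of large radius $B$ around $x_0=0$. Then $\psi$ is $\rho$-weakly convex with gap at most $\Delta$. For small $\epsilon$, Lemma 4.3 applies with $\delta=512C_0\epsilon^2/L$.

**No point with $|z_K|<\vartheta$ is $\epsilon$-stationary.** Otherwise its proximal point $\hat x$ lies within $\epsilon/(2L)\le s/4$, so that $\hat z_K<1$. Moreover $\|\nabla\varphi(\hat x)+\mu\hat x\|\le\epsilon$ for some $0\le\mu\le(\epsilon+\sup\|\nabla\varphi\|)/B$.

Let $j$ be the first index with $\hat z_j<1$. The summand with index $j+1$, if present, is nonincreasing in $z_j$. Hence
$$\partial_j\varphi_0(\hat z)\le-5\omega'(-\hat z_j-1)-1+\tau_2'(\hat z_j)\le-1,$$
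as one checks separately for $\hat z_j\ge-2$ and $\hat z_j<-2$. Thus $\langle\nabla\varphi(\hat x)+\mu\hat x,u_j\rangle\le-4\epsilon+\mu s$. For large $B$ this is less than $-\epsilon$, a contradiction.

**Progress is slow.** Let $k<K$, and suppose that a query satisfies
$$|z_j|<\vartheta\quad\text{and}\quad w_j<\theta\qquad\text{for all }j>k.\tag{9}$$
Near this query $c_j=0$ for $j>k+1$, and $c_{k+1}^0=S(2z_k-1)(2\vartheta-z_{k+1})$. So $z_{k+1}$ cancels from $\varphi_0-c_{k+1}^0$. If $\xi=0$, the answer is given by a formula involving only $(u_j,k_j)_{j\le k}$. If $\xi=1$, it involves only $(u_j,k_j)_{j\le k+1}$.

Define an auxiliary run that answers by these formulas, with $k$ equal to the number of earlier calls with $\xi=1$, until $k$ reaches $K$. Condition on all the $\xi$ and on the randomness of the method. Each query is then a function of $(u_j,k_j)_{j\le k}$. For $j>k$, Chebyshev's inequality gives
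$$\mathbb P(|z_j|\ge\vartheta)\le\frac{B^2}{\vartheta^2s^2(d-K)}.$$
Together with (2), this shows that for large $d$ and $m$, with probability at least $9/10$, condition (9) holds throughout. Here we treat the output as a last query with $y=0$. On this event the auxiliary and true runs agree.

If $T\le K/(10\pi)$, then with probability at least $9/10$ fewer than $K$ calls have $\xi=1$. The output therefore has $|z_K|<\vartheta$ with probability at least $4/5$. Finally, $K/\pi=\Omega(\rho L^2\sigma^2D^2\Delta/\epsilon^6)$. ∎

### 4.3 Gradients vs values

Applying both directions of Theorem 3.1 turns any minimax method for the class into one that never reads $\nabla_x\Phi$, at a polylogarithmic cost. In fixed dimension, the descent gradient therefore cannot improve the worst-case exponent of any task. Its role is to remove the dependence on $d$, as in Theorem 4.1(i).

For convex max functions, removing that dependence has a price. When $\varphi$ is convex and Lipschitz, the estimates $V_j$ of Lemma 3.2 can be fed to the derivative-free method of [19], which gives the rate $\epsilon^{-2}$ up to logarithms and a polynomial in $d$. Theorem 4.1(ii) shows that this polynomial must be at least quadratic, and that the best dimension-free rate is $\epsilon^{-4}$.

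## 5 Conclusion

In fixed dimension, a property of a smooth max function helps a stochastic minimax method as much as it helps a derivative-free method, up to logarithms. In high dimension, convexity of the max function gives the rate $\epsilon^{-4}$, and its weak convexity modulus replaces one of the three factors $L$ in the stationarity bound.

The lower bounds use an unrestricted dual dimension and assume nothing about the noise beyond unbiasedness and bounded variance. Theorem 3.1 requires $L\ge L_0(d)$, and its constants grow exponentially with $d$. The exact dependence on $d$ for convex max functions remains open, as does the question whether a single loop method attains the rates of Section 4.
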